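# A Linear Hardness Gap for Zero-Error Coding over Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that it is NP-hard to tell whether a quantum channel with input dimension $n$ has an exact quantum code of dimension at least $n/7$, or cannot send one classical bit without error however many times it is used. In particular, the independence number of a non-commutative graph is NP-hard to approximate within a factor $n/7$. Under the Small-Set Expansion Hypothesis, $1/7$ can be replaced by any constant below $1/2$. This would be optimal, as we give a polynomial-time algorithm that separates the two cases once the code has dimension at least $n/2+1$. We also show that deciding whether the trace norm contraction coefficient equals $1$ is NP-hard for unital channels.

## 1 Introduction

How much can an efficient algorithm learn about the zero-error codes of a noisy channel from an explicit description of it? For a classical channel with $n$ inputs, the largest such code is the largest independent set of the confusability graph. Its size is NP-hard to approximate within $n^{1-\varepsilon}$ [Hås99, Zuc07]. Still, it can be approximated within $O(n(\log\log n)^2/\log^3 n)$ [Fei04], and the zero-error capacity vanishes exactly when the graph is complete.

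Delsol, Fawzi, Kochanowski and Ramachandran [DFKR25] showed that quantum channels behave differently. It is NP-hard to decide whether one use of a channel $\Phi$ can carry a bit perfectly, or equivalently whether its trace norm contraction coefficient $\eta_{\mathrm{tr}}(\Phi)$ equals $1$. Hardness was previously known for channels presented by circuits [BS07, CM23], and later work has improved the semidefinite programming bounds for channel coding [TT26].

The reduction of [DFKR25] separates two messages from one, for a single channel use. It leaves open whether a channel with a very large code can at least be recognised as having some code. We study how large the code must be for this to become possible.

### 1.1 Main Results

The confusability graph of a channel $\Phi$ with Kraus operators $K_j$ is $G_\Phi=\operatorname{Span}\{K_j^*K_k\}$. Throughout, $n$ is the input dimension and logarithms are in base two.

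**Definition 1** ([KL97, DSW13]). The *independence number* $\alpha(\Phi)$ is the largest number of unit vectors $e_1,e_2,\dots$ with $e_j^*Ae_k=0$ for all $A\in G_\Phi$ and $j\ne k$. A *quantum code* is a subspace whose projector $P$ satisfies $PG_\Phi P=\mathbb CP$, and $\alpha_q(\Phi)$ is the largest dimension of a quantum code. The zero-error capacities are
$$C_0(\Phi)=\sup_{r\ge1}\tfrac1r\log\alpha(\Phi^{\otimes r}),\qquad Q_0(\Phi)=\sup_{r\ge1}\tfrac1r\log\alpha_q(\Phi^{\otimes r}).$$

We have $1\le\alpha_q\le\alpha\le n$ and $0\le Q_0\le C_0\le\log n$. Moreover, $\alpha(\Phi)\ge2$ if and only if two input states have orthogonal outputs, that is, $\eta_{\mathrm{tr}}(\Phi)=1$. Thus $C_0(\Phi)=0$ says that every tensor power of $\Phi$ is strictly contracting.

For a constant $c>0$, let $\mathrm{Gap}(c)$ be the problem of distinguishing
$$\alpha_q(\Phi)\ge cn\qquad\text{from}\qquad C_0(\Phi)=0,$$
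given the Kraus operators of a channel with $n>1/c$.

**Theorem 2** (Linear gap). *$\mathrm{Gap}(c)$ is NP-hard for every $c<\frac12-\frac1{2\sqrt2}\approx0.146$, and in particular for $c=1/7$.*

Hence $\alpha$ and $\alpha_q$ are NP-hard to approximate within a factor $n/7$. Up to a constant, the best polynomial-time estimate is to always answer $1$, unless P = NP. It is also NP-hard to tell whether both zero-error capacities are $0$ or both are at least $\log n-3$.

The proof, in Section 3, is a reduction from Vertex Cover, and the constant comes from the published hardness factor $\sqrt2$ for that problem. The factor $2$, which follows from the Unique Games Conjecture [KR08] and is the main theorem of the recent preprint [Ope26], gives every $c<1/4$. In Section 4 we go further under a conjecture of Raghavendra and Steurer [RS10].

**Theorem 3** (Hardness up to one half). *Assuming the Small-Set Expansion Hypothesis, $\mathrm{Gap}(c)$ is NP-hard for every $c<1/2$.*

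The next result, proved in Section 5, shows where hardness stops.

**Theorem 4** (Algorithms for large codes). *Let the Kraus operators of $\Phi$ have entries in $\mathbb Q(i)$.*

1. *A deterministic polynomial-time algorithm computes an integer $\ell$ with*
$$\max\{1,\,2\alpha_q(\Phi)-n\}\le\ell\le\alpha_q(\Phi).$$
2. *A randomised polynomial-time algorithm distinguishes $\alpha(\Phi)\ge 2n/3+1$ from $\alpha(\Phi)=1$ with bounded error.*

The first algorithm separates $\alpha_q(\Phi)\ge n/2+1$ from $\alpha_q(\Phi)=1$, and it approximates $\alpha_q$ within a factor $(n+1)/2$. Under the hypothesis of Theorem 3, the constant $1/2$ is optimal in both statements, unless P = NP. For the independence number, the corresponding constants between $1/2$ and $2/3$ remain open.

Finally, we settle the unital case, which a remark in [DFKR25, Section 4] leaves open.

**Corollary 5** (Unital channels). *Given a unital channel $\Psi$, it is NP-hard to distinguish $\eta_{\mathrm{tr}}(\Psi)=1$ from $C_0(\Psi)=0$.*

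Our results concern exact transmission. Unlike [DFKR25], we do not prove an inverse-polynomial lower bound on $1-\eta_{\mathrm{tr}}$ for "no" instances. The channels in Theorems 2 and 3 have output dimension polynomial in $n$, and the passage to unital channels does not keep the code linear in the dimension.

## 2 Notation and basic statements

Channels are given by Kraus operators with entries in $\mathbb Q(i)$, written in binary. This is a special case of the input model of [DFKR25]. In our reductions we assume that instances are large, since bounded ones can be solved directly.

We write $[N]=\{1,\dots,N\}$, and $\tau(\Gamma)$ for the size of a smallest vertex cover of a graph $\Gamma$. A vertex with a loop belongs to every vertex cover.

We identify an $n\times n$ matrix $B$ with the bilinear form $B(u,v)=u^TBv$. A family $\mathcal F$ of forms is *transitive* if, for all non-zero complex vectors $u,v$, some $B\in\mathcal F$ has $B(u,v)\ne0$. So $\alpha(\Phi)=1$ if and only if $G_\Phi$ is transitive. We put
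$$\mathcal F^{\otimes r}=\{B_1\otimes\dots\otimes B_r\mid B_k\in\mathcal F\}.$$
For $r=0$ this is the single form $(u,v)\mapsto uv$ on $\mathbb C$, which is transitive.

**Lemma 6.** *Given a positive semidefinite matrix $P$ over $\mathbb Q(i)$, one can compute in polynomial time a rectangular matrix $R$ over $\mathbb Q(i)$ with $R^*R=P$.*

*Proof.* Symmetric Gaussian elimination gives $P=\sum_kq_kw_kw_k^*$, with positive rationals $q_k$ and vectors $w_k$ over $\mathbb Q(i)$. Write $q_k=ab/b^2$ with positive integers $a,b$, and expand $ab$ in binary. A power of two is a square or a sum of two equal squares. Thus $q_k=\sum_l s_{kl}^2$ for polynomially many rationals $s_{kl}$. Take the vectors $s_{kl}w_k^*$ as the rows of $R$. ∎

The next lemma uses Duan's realisation of operator systems as confusability graphs [Dua09], in the form given in [DFKR25].

**Lemma 7** (From $\mathcal F$ to $\Phi$). *Let $\mathcal F$ be a non-empty finite family of integer $n\times n$ matrices whose span is closed under transposition. One can construct in polynomial time a channel $\Phi$ with input dimension $n$ and the following properties.*

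- *(a) If $V\subseteq\mathbb C^n$ is spanned by real vectors and every form of $\mathcal F$ vanishes on $V\times V$, then $V$ is a quantum code for $\Phi$.*
- *(b) If $\mathcal F^{\otimes r}$ is transitive for every $r$, then $C_0(\Phi)=0$.*

*Proof.* Let $M_1,\dots,M_d$ list the Hermitian matrices $B+B^T$ and $i(B-B^T)$ for $B\in\mathcal F$, each divided by an integer large enough to make its norm at most $1$. The $2d$ matrices $(I\pm M_j)/(2d)$ are positive semidefinite and sum to $I$. Factor them by Lemma 6, and let the factors map into mutually orthogonal blocks of the output space. They are then the Kraus operators of a channel with
$$G_\Phi=\mathbb CI+\operatorname{Span}\mathcal F.$$

In (a), the space $V$ is closed under conjugation. Hence $u^*Bv=B(\bar u,v)=0$ for all $u,v\in V$ and $B\in\mathcal F$. For (b), note that $G_{\Phi^{\otimes r}}=G_\Phi^{\otimes r}$ contains $\mathcal F^{\otimes r}$. ∎

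In both reductions we identify $\mathbb C^n$ with the polynomials in $t$ of degree less than $n$, using the monomial basis. Then $(\mathbb C^n)^{\otimes r}$ consists of the polynomials in $t_1,\dots,t_r$ of degree less than $n$ in each variable. For a graph $\Gamma$ on $[N]$, the *edge forms* are
$$E_{ab}(f,g)=f(a)\,g(b),$$
one for each ordered pair $(a,b)$ of adjacent vertices. They satisfy $E_{ab}^T=E_{ba}$, and their entries are integers of size at most $N^{2n}$.

## 3 NP-hardness of a linear gap

We prove Theorem 2 from the following consequence of the 2-to-2 Games Theorem.

**Theorem 8** ([KMS17, DKKMS18, KMS23]). *For every $\varepsilon>0$, given a graph $\Gamma$ on $N$ vertices, it is NP-hard to distinguish $\tau(\Gamma)\le(1/\sqrt2+\varepsilon)N$ from $\tau(\Gamma)\ge(1-\varepsilon)N$.*

If all edge forms vanish at $(f,g)$, the roots of $f$ and $g$ together contain a vertex cover. With edge forms alone, $f$ and $g$ can share this cover between them, which loses a factor of two. To prevent this, we add the *parity forms*
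$$O_j(f,g)=\text{the coefficient of }t^j\text{ in }f(t)\,g(-t),\qquad j\text{ odd},\ 1\le j\le 2n-3.$$
They force $f(t)g(-t)$ to be even, so that every vertex of the cover accounts for two of its roots. They have integer entries and satisfy $O_j^T=-O_j$.

Let $\mathcal F(\Gamma,n)$ consist of the edge forms and the parity forms.

**Lemma 9** (From a small cover to a large code). *If $\tau(\Gamma)<n$, then all forms of $\mathcal F(\Gamma,n)$ vanish on $V\times V$ for some subspace $V$ spanned by real vectors, with $\dim V\ge(n-\tau(\Gamma))/2$.*

*Proof.* Let $T$ be a smallest vertex cover, let $h(t)=\prod_{a\in T}(t-a)$, and set
$$V=\{h(t)\,x(t^2)\mid \deg x<(n-|T|)/2\}.$$
These polynomials have degree less than $n$, and $\dim V=\lceil(n-|T|)/2\rceil$.

Take $f=h(t)x(t^2)$ and $g=h(t)y(t^2)$ in $V$. Every edge has an endpoint at which $h$ vanishes, so the edge forms vanish at $(f,g)$. The polynomial $f(t)g(-t)=h(t)h(-t)x(t^2)y(t^2)$ is even, so the parity forms vanish too. ∎

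Transitivity does not pass to tensor products in general, which is why zero-error capacity can be superactivated [Dua09, CCH11]. We therefore treat all powers directly.

**Lemma 10** (From a large cover number to zero capacity). *If $\tau(\Gamma)\ge n$, then $\mathcal F(\Gamma,n)^{\otimes r}$ is transitive for every $r\ge0$.*

*Proof.* We use induction on $r$, the case $r=0$ being clear. Let $r\ge1$, and suppose that every form of $\mathcal F(\Gamma,n)^{\otimes r}$ vanishes at $(f,g)$. It suffices to show that
$$H(t_1,\dots,t_r)=f(t_1,\dots,t_r)\,g(-t_1,\dots,-t_r)$$
is zero. This polynomial has degree at most $2n-2$ in each variable.

Fix $k\in[r]$ and adjacent vertices $a,b$. Consider the product forms whose $k$-th factor is $E_{ab}$. Their vanishing says that all of $\mathcal F(\Gamma,n)^{\otimes(r-1)}$ vanishes at $(f|_{t_k=a},\,g|_{t_k=b})$. By induction, one of these two restrictions is zero. Hence
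$$T_k=\{a\in[N]\mid f|_{t_k=a}=0\ \text{ or }\ g|_{t_k=a}=0\}$$
is a vertex cover, and $|T_k|\ge n$.

For each $a\in T_k$, one of $t_k-a$ and $t_k+a$ divides $H$. Choose one such factor for each of $n$ elements of $T_k$, and call their product $Z_k(t_k)$. The $n$ roots of $Z_k$ have distinct non-zero absolute values. The chosen linear factors, over all $k$, are pairwise coprime, so $\prod_kZ_k(t_k)$ divides $H$. Therefore
$$H\in W_1\otimes\dots\otimes W_r,\qquad W_k=\{p\in\mathbb C[t]\mid Z_k\text{ divides }p,\ \deg p\le2n-2\}.$$

Let $\omega$ map a univariate polynomial to its odd part. An even polynomial in $W_k$ has $2n$ distinct roots and degree at most $2n-2$, so it is zero. Thus $\omega$ is injective on each $W_k$, and $\omega^{\otimes r}$ is injective on $W_1\otimes\dots\otimes W_r$.

Finally, $(O_{j_1}\otimes\dots\otimes O_{j_r})(f,g)$ is the coefficient of $t_1^{j_1}\cdots t_r^{j_r}$ in $H$. These coefficients vanish for all odd $j_1,\dots,j_r$, which means that $\omega^{\otimes r}(H)=0$. Hence $H=0$. ∎

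*Proof of Theorem 2.* Suppose that it is NP-hard to distinguish $\tau(\Gamma)\le\kappa N$ from $\tau(\Gamma)\ge\lambda N$, for rational constants $0<\kappa<\lambda<1$. Put $n=\lceil\lambda N\rceil$, and apply Lemma 7 to $\mathcal F(\Gamma,n)$ to obtain $\Phi$ in polynomial time.

If $\tau(\Gamma)\le\kappa N$, then Lemmas 7 and 9 give
$$\alpha_q(\Phi)\ge\frac{n-\kappa N}2\ge\frac12\Bigl(1-\frac\kappa\lambda\Bigr)n. \tag{1}$$
If $\tau(\Gamma)\ge\lambda N$, then $\tau(\Gamma)\ge n$, and Lemmas 7 and 10 give $C_0(\Phi)=0$. By Theorem 8, the ratio $\kappa/\lambda$ can be taken arbitrarily close to $1/\sqrt2$. ∎

**Remark 11.** The main theorem of [Ope26] states that, for every integer $m\ge4$, it is NP-hard to distinguish $\tau(\Gamma)<(1/2+1/m)N$ from $\tau(\Gamma)>(1-1/m)N$. With this in place of Theorem 8, inequality (1) gives NP-hardness of $\mathrm{Gap}(c)$ for every $c<1/4$. Nothing else in this paper uses that preprint.

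### 3.1 Unital Channels

*Proof of Corollary 5.* Let $\Phi$ be an instance of $\mathrm{Gap}(1/7)$ with output dimension $n'$. Put $m=2nn'$ and $\Phi'(\rho)=\Phi(\rho)\otimes I_{2n}/(2n)$. Since $\Phi(I_n)$ has trace $n$, we have $\Phi'(I_n)\preceq I_m/2$. So
$$\sigma=\frac{I_m-\Phi'(I_n)}{m-n}$$
is a state with $\sigma\succeq I_m/(2m)$.

Let $J:\mathbb C^n\to\mathbb C^m$ be the coordinate inclusion, let $Q=I_m-JJ^*$, and define
$$\Psi(\rho)=\Phi'(J^*\rho J)+\operatorname{tr}(Q\rho)\,\sigma.$$
This is a unital channel on $\mathbb C^m$, and Lemma 6 provides Kraus operators over $\mathbb Q(i)$ in polynomial time. If $\alpha_q(\Phi)\ge n/7>1$, then $\Phi$ has two orthogonal outputs. The same then holds for $\Psi$, so $\eta_{\mathrm{tr}}(\Psi)=1$.

For the other case, consider the channel $\Lambda(\rho)=J^*\rho J+\operatorname{tr}(Q\rho)I_n/n$. The lower bound on $\sigma$ shows that $\Psi-\frac1{2m}\Phi'\circ\Lambda$ is completely positive. Consequently,
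$$\Psi^{\otimes r}(\rho)\succeq(2m)^{-r}\,\Phi'^{\otimes r}\bigl(\Lambda^{\otimes r}(\rho)\bigr)$$
for every state $\rho$. Two orthogonal outputs of $\Psi^{\otimes r}$ would thus give two orthogonal outputs of $\Phi'^{\otimes r}$, and hence of $\Phi^{\otimes r}$. So $C_0(\Phi)=0$ implies $C_0(\Psi)=0$. ∎

## 4 Hardness up to half the dimension

The parity forms halve the dimension of the code. They are unnecessary if, in the "no" case, any two large vertex sets are joined by an edge. We obtain such graphs from the Small-Set Expansion Hypothesis.

The hypothesis asserts that for every $\zeta>0$ there is $\mu>0$ making the following problem NP-hard. Given a regular graph, decide whether some set containing a $\mu$ fraction of the vertices has edge expansion at most $\zeta$, or all such sets have edge expansion at least $1-\zeta$. We use it only through a theorem of Manurangsi.

**Theorem 12** ([Man18]). *Assume the Small-Set Expansion Hypothesis, and let $\delta>0$. Given a bipartite graph with $m$ vertices on each side, it is NP-hard to distinguish whether it contains a complete bipartite subgraph with $(1/2-\delta)m$ vertices on each side, or contains none with $\delta m$ vertices on each side.*

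Call a relation $D\subseteq L\times R$ *$\delta$-dispersing* if it meets $X\times Y$ whenever $X\subseteq L$ and $Y\subseteq R$ both have density greater than $\delta$. A graph is $\delta$-dispersing if its adjacency relation is.

**Lemma 13** (From bicliques to dispersing graphs). *Assume the Small-Set Expansion Hypothesis, and let $0<\varepsilon<1/6$. Given a graph $\Gamma$ on $N$ vertices, with loops allowed, it is NP-hard to distinguish whether $\tau(\Gamma)\le(1/2+2\varepsilon)N$ or $\Gamma$ is $\varepsilon$-dispersing.*

*Proof.* Fix $k$ with $2^{-k}\le\varepsilon$, and apply Theorem 12 with $\delta=\varepsilon/(2k)$. Let $D\subseteq L\times R$ be the set of non-edges of the bipartite graph. The vertex set of $\Gamma$ is $(L\times R)^k$. Vertices $x=(a_j,b_j)_j$ and $x'=(a_j',b_j')_j$ are adjacent when
$$(a_j,b_j')\in D\quad\text{and}\quad(a_j',b_j)\in D\qquad\text{for all }j\in[k].$$

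In the "yes" case, there are sets $A\subseteq L$ and $B\subseteq R$ of density at least $1/2-\delta$ with $D\cap(A\times B)=\emptyset$. Define
$$w(x)=\sum_{j=1}^k2^{j-1}\bigl(\mathbf 1_A(a_j)+\mathbf 1_B(b_j)-1\bigr).$$
Adjacent vertices satisfy $w(x)+w(x')\le0$, so $\{x\mid w(x)\le0\}$ is a vertex cover.

If the $2k$ indicators were independent fair bits, $w$ would be the difference of two independent uniform $k$-bit integers. It would then be positive with probability $(1-2^{-k})/2$. For a uniform vertex $x$, the indicators are independent and have means at least $1/2-\delta$. They can therefore be coupled to dominate fair bits, except with probability at most $2k\delta=\varepsilon$. As $w$ increases with each indicator, the cover has density at most $1/2+2^{-k-1}+\varepsilon\le1/2+2\varepsilon$.

In the "no" case, $D$ and its transpose are $\delta$-dispersing. We claim that the product of a $\delta_1$-dispersing relation $D_1$ and a $\delta_2$-dispersing relation $D_2$ is $(\delta_1+\delta_2)$-dispersing. Let $X$ and $Y$ have density greater than $\delta_1+\delta_2$. In each of them, the first coordinates whose fibre has density greater than $\delta_2$ form a set of density greater than $\delta_1$. So $D_1$ relates two such first coordinates, and $D_2$ then relates two points of their fibres. This proves the claim.

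Up to reordering coordinates, adjacency in $\Gamma$ is the product of $k$ copies of $D$ and $k$ copies of its transpose. Hence $\Gamma$ is $2k\delta$-dispersing. ∎

The rest of the proof combines two familiar ideas: Vandermonde vectors give subspaces without product vectors [Par04], and unextendible product bases stay unextendible under tensor products [DMSST03].

*Proof of Theorem 3.* Choose a rational $\varepsilon>0$ with $3\varepsilon<1/2-c$. Take $\Gamma$ from Lemma 13, number its vertices by $[N]$, and put $n=\lfloor(1-\varepsilon)N\rfloor$. We may assume that $\Gamma$ has an edge. Let $\mathcal F$ consist of the edge forms only, and let $\Phi$ be given by Lemma 7.

Suppose that $T$ is a vertex cover with $|T|\le(1/2+2\varepsilon)N$. The polynomials of degree less than $n$ that vanish on $T$ satisfy the hypothesis of Lemma 7(a). For large $N$, this gives
$$\alpha_q(\Phi)\ge n-|T|\ge(1/2-3\varepsilon)N-1\ge cn.$$

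Suppose instead that $\Gamma$ is $\varepsilon$-dispersing. We show by induction on $r$ that $\mathcal F^{\otimes r}$ is transitive. Let $f,g\in(\mathbb C^n)^{\otimes r}$ be non-zero. The restriction $f|_{t_r=a}$ is non-zero for at least $N-n+1>\varepsilon N$ vertices $a$, and likewise for $g$. So there are adjacent vertices $a,b$ with $f|_{t_r=a}\ne0$ and $g|_{t_r=b}\ne0$. By induction, some $B\in\mathcal F^{\otimes(r-1)}$ is non-zero at this pair of restrictions. Then $(B\otimes E_{ab})(f,g)\ne0$. Lemma 7(b) now gives $C_0(\Phi)=0$. ∎

**Remark 14.** Append $p$ zero rows and columns to every form in this proof. In the "yes" case, the code gains $p$ dimensions. In the "no" case $\alpha\le p+1$, because at most one vector of an independent family has a non-zero component in $\mathbb C^n$.

Now write $n$ for the total dimension and choose $p$ proportional to it. Under the same hypothesis, for $1/2\le\theta<1$ and small $\varepsilon>0$, it follows that $\alpha_q\ge(\theta-\varepsilon)n$ is NP-hard to distinguish from $\alpha\le(2\theta-1+\varepsilon)n$. Thus the guarantee $2\alpha_q-n$ of Theorem 4 is asymptotically tight at each of these densities.

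## 5 Efficient algorithms for large codes

The first algorithm is a linear-algebraic analogue of the half-integral relaxation of Vertex Cover [NT75], with non-commutative rank in place of the linear program. Non-commutative rank was used for isotropic subspaces of bipartite alternating matrix spaces in [BCGQS21]. Here we must also find the scalars in the condition $PAP\in\mathbb CP$, which may be irrational.

**Theorem 15** ([FR04, IQS18, GGOW20]). *For complex $n\times n$ matrices $B_1,\dots,B_d$, let*
$$\operatorname{ncrk}(B_1,\dots,B_d)=2n-\max(\dim U+\dim W),$$
*where the maximum is over subspaces with $u^*B_jw=0$ for all $u\in U$, $w\in W$ and $j\in[d]$. For all sufficiently large $k$, this number is $1/k$ times the rank of $\sum_jB_j\otimes X_j$, where the $X_j$ are $k\times k$ matrices of independent variables. For rational matrices, it is computable in deterministic polynomial time.*

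The second description shows that ncrk is additive under direct sums of tuples, and is unchanged when a field embedding is applied to all entries.

Let $A_1,\dots,A_d$ be a basis of $G_\Phi$ consisting of Hermitian matrices over $\mathbb Q(i)$. Such a basis is found from the Kraus operators by linear algebra. For Hermitian $A$, let $\operatorname{med}(A)$ be its $\lceil n/2\rceil$-th largest eigenvalue. The first assertion below is a standard fact about higher-rank numerical ranges [CKŻ06].

**Lemma 16.** *Suppose that $\Phi$ has a quantum code $V$ of dimension $K>n/2$, with projector $P$. Then $PAP=\operatorname{med}(A)P$ for every Hermitian $A\in G_\Phi$. Moreover, for some $s\in[dn^2]$, all the numbers $\operatorname{med}(A_j)$ lie in $\mathbb Q(\theta_s)$, where*
$$\theta_s=\operatorname{med}\Bigl(\sum_js^{j-1}A_j\Bigr).$$

*Proof.* Write $PAP=\lambda P$. The positive and negative spectral subspaces of $A-\lambda I$ each meet $V$ only in $0$. Each therefore has dimension at most $n-K<n/2$, which forces $\lambda=\operatorname{med}(A)$. In particular, med is real-linear on the Hermitian elements of $G_\Phi$.

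Let $L$ be the field generated by the numbers $\operatorname{med}(A_j)$. By the primitive element theorem, some rational linear combination of them generates $L$. By linearity, this combination is an eigenvalue of a Hermitian $n\times n$ matrix over $\mathbb Q(i)$. The characteristic polynomial of that matrix is rational, so $[L:\mathbb Q]\le n$.

Two distinct embeddings of $L$ into $\mathbb C$ agree on $\theta_s=\sum_js^{j-1}\operatorname{med}(A_j)$ for fewer than $d$ values of $s$. There are fewer than $n^2$ pairs of embeddings. Hence some $\theta_s$ with $s\in[dn^2]$ separates all of them, and so generates $L$. ∎

*Proof of Theorem 4, part 1.* For each $s\in[dn^2]$, compute the real algebraic number $\theta_s$, which has degree at most $n$. Test whether every $\operatorname{med}(A_j)$ lies in $\mathbb Q(\theta_s)$, and if so express it in that field. This takes polynomial time, by factoring the characteristic polynomials over $\mathbb Q(\theta_s)$ [Lan85] and isolating their roots. If no $s$ passes the test, output $\ell=1$. This is correct, since Lemma 16 then gives $\alpha_q(\Phi)\le n/2$.

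Otherwise, the matrices $B_j=A_j-\operatorname{med}(A_j)I$ have entries in the field $\mathbb Q(\theta_s,i)$, of degree $D\le2n$. Replace each entry by the rational $D\times D$ matrix of multiplication by it. Over $\mathbb C$, the resulting tuple is simultaneously similar to the direct sum of the $D$ conjugates of $(B_j)_j$. Its non-commutative rank is thus $D\varrho$, where $\varrho=\operatorname{ncrk}(B_1,\dots,B_d)$. Compute $\varrho$ by Theorem 15, and output $\ell=\max\{1,n-\varrho\}$.

Let $U,W$ attain the maximum defining $\varrho$. Every $B_j$ compresses to zero on $U\cap W$, so this subspace is a quantum code. Its dimension is at least $\dim U+\dim W-n=n-\varrho$. Hence $\ell\le\alpha_q(\Phi)$.

Conversely, let $V$ be a code of dimension $K>n/2$. By Lemma 16, the pair $U=W=V$ is admissible in the definition of $\varrho$. So $\varrho\le2n-2K$, and $\ell\ge2K-n$. ∎

### 5.1 Large Independent Sets

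An independent family only makes the compression of $G_\Phi$ diagonal, so the preceding argument does not apply. We use two facts about tensors $T\in\mathbb C^{2n-1}\otimes\mathbb C^n\otimes\mathbb C^n$, viewed as lists of $n\times n$ matrices $T_1,\dots,T_{2n-1}$, with $n\ge2$. Such a tensor is *semistable* if $0$ is not in the closure of its orbit under $\mathrm{SL}_{2n-1}\times\mathrm{SL}_n\times\mathrm{SL}_n$.

**Theorem 17** ([GKZ94, Chapter 14, Section 3]). *The hyperdeterminant $\operatorname{Det}(T)$ is a homogeneous polynomial of degree $(2n-1)\binom{2n-2}{n-1}\le8^n$, invariant under this group. It is non-zero if and only if $\{T_1,\dots,T_{2n-1}\}$ is transitive.*

In particular, $\operatorname{Det}(T)\ne0$ implies that $T$ is semistable.

Call $T'$ an *$\varepsilon$-scaling* of $T$ if it is a unit vector of the form $(g_1\otimes g_2\otimes g_3)T$, with invertible $g_k$, whose three reduced states are within $\varepsilon$ of maximally mixed in trace norm.

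**Theorem 18** ([BGOWW18, BFGOWW18]). *There is a randomised algorithm that, given $T$ with Gaussian integer entries, either outputs an $\varepsilon$-scaling or reports failure. It runs in time polynomial in the input length and $1/\varepsilon$. If $T$ is semistable, it outputs a scaling with probability at least $9/10$.*

*Proof of Theorem 4, part 2.* Clear denominators in the basis $A_1,\dots,A_d$. For $s\in[2n-1]$, set $T_s=\sum_jx_{sj}A_j$, with independent uniform $x_{sj}\in[10\cdot8^n]$. Run the algorithm of Theorem 18 with $\varepsilon=1/(4n)$, and answer "$\alpha(\Phi)=1$" exactly when it outputs a scaling.

Suppose that $\alpha(\Phi)=1$. The forms in $G_\Phi$ then have no common zero on $\mathbb P^{n-1}\times\mathbb P^{n-1}$, a variety of dimension $2n-2$. Choose forms from $G_\Phi$ one at a time, each not identically zero on any irreducible component of the common zero set of the earlier ones. Each choice lowers the dimension of that set, so $2n-1$ forms make it empty.

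Thus $\operatorname{Det}(T)$ is a non-zero polynomial in the $x_{sj}$. By the Schwartz–Zippel lemma, the random tensor is semistable with probability at least $9/10$. The answer is therefore correct with probability at least $4/5$.

Suppose now that $e_1,\dots,e_K$ is an independent family with $K\ge2n/3+1$. Let $V$ be its span, and let
$$Y=\Bigl\{y\in\mathbb C^{2n-1}\;\Big|\;\sum_sy_s\,e_k^*T_se_k=0\text{ for all }k\in[K]\Bigr\}.$$
The trilinear form $\sum_sy_s\,u^TT_sv$ vanishes on $Y\times\overline V\times V$. These subspaces have codimensions at most $K$, $n-K$ and $n-K$.

Invertible changes of basis preserve the existence of such subspaces. Hence any $\varepsilon$-scaling $T'$ is annihilated by a product $\Pi_1\otimes\Pi_2\otimes\Pi_3$ of orthogonal projectors with at most these coranks. Let $\rho_1,\rho_2,\rho_3$ be the reduced states of $T'$. The union bound for commuting projectors gives
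$$1\le\sum_{k=1}^3\operatorname{tr}\bigl(\rho_k(I-\Pi_k)\bigr)\le\frac K{2n-1}+\frac{2(n-K)}n+3\varepsilon.$$
Since $\frac K{2n-1}\le\frac{K+1}{2n}$ and $3K\ge2n+3$, the right-hand side is at most $1-\frac1n+\frac3{4n}<1$. So no $\varepsilon$-scaling exists, and the answer is always correct in this case. ∎
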